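# A Geometric Analysis of Unavoidable Fading Degradation in Two-Layer Edge Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In edge inference, a device sends the hidden features of a neural network (NN) over a wireless link, and fading corrupts the server's decision. He, Yu and Zhu bound this degradation from above and train against their bound. We determine how far any bound or training method can go for the architecture of their experiments: $d$ ReLU features, independent Gaussian fading, and an affine receiver without channel knowledge. We consider noiseless binary labels on a convex body in $\mathbb R^p$. With fixed fading statistics and unlimited power, the least 0–1 risk on a polyhedral task is $e^{-\Theta(d)}$ if the task is a linear decision list, and $\Theta(1/d)$ otherwise. For smooth boundaries containing a certain curved configuration, such as two disjoint spheres, it is $d^{-\max\{2/p,1/2\}}$ up to logarithmic factors. For XOR, we find the joint dependence on width, fading strength and power up to constants. In contrast, the Lipschitz certificate of He, Yu and Zhu stays bounded away from zero at every width.

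## I. Introduction

Splitting an NN between a device and a server exposes its hidden features to the wireless channel. He, Yu and Zhu [1] treat the channel as a random layer and prove PAC-Bayesian upper bounds on the gap between training and deployed risk. Their training method narrows this gap in experiments on a two-layer ReLU network under fading. Upper bounds, however, cannot show how much of the remaining error could be removed by better analysis or training.

Multiplicative feature noise has also been studied as dropout [2]. Manita et al. [3] prove universal approximation by averaging independent copies of a noisy network, which shrinks the noise like $d^{-1/2}$ at width $d$. Shevchenko and Mondelli [4] obtain a nearly square-root rate for the dropout stability of trained networks. Yao [5] gives Sobolev approximation rates and uses unbounded weights to separate spatial resolution from replication. These results concern real-valued outputs. A classifier needs only the correct sign, so its output may vary over arbitrarily many orders of magnitude.

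That freedom connects the problem to linear decision lists [6], which classify by successively removing half-spaces [7] and are classically simulated with rapidly growing weights. Lower bounds are known for exact lists on the Boolean cube [8]. A converse under fading must cover lists, averaging, and every mixture of the two. We know of no earlier converse of this kind.

In this paper, we prove such a converse from the convexity of the noise level at the receiver. We then construct networks that match it, up to constants for polyhedral tasks at unlimited power and up to logarithms for a class of curved tasks. On the latter, the square-root rate can be beaten polynomially exactly when the input dimension is at most three. Finally, we apply these results to the guarantees of [1].

## II. Problem Formulation

### A. System Model

A *task* consists of an input $X$ and a label $y(X)\in\{\pm1\}$. The density of $X$ lies between two positive constants on a convex body $\mathcal X\subset\mathbb R^p$, with $p\ge2$. The smaller class has probability $\pi_0>0$.

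As in [1, Sec. V], the transmitter computes $\phi_i(x)=(\langle w_i,x\rangle+b_i)_+$ for $i\le d$. The receiver outputs the sign of
$$a_0+\sum_{i=1}^d a_i\big(H_i\phi_i(x)+N_i\big).$$
Here $H_i\sim\mathcal N(\mu_m,\sigma_m^2)$ and $N_i\sim\mathcal N(0,\sigma_b^2)$ are independent, and $\mu_m,\sigma_m,\sigma_b>0$. The channel layer of [1] is thus $(M,B)=(\operatorname{diag}H,N)$. We allow a power constraint $\mathbb E\phi_i(X)^2\le P$ on each feature, and set
$$\kappa=\mu_m^2/\sigma_m^2,\qquad \rho=\sigma_m^2P/\sigma_b^2 .$$
The unconstrained model of [1] is $\rho=\infty$.

Define
$$g_i=|a_i|\phi_i,\quad f=\frac{a_0}{\mu_m}+\sum_{i=1}^d a_i\phi_i,\quad \nu^2=\frac{\sigma_b^2}{\sigma_m^2}\sum_{i=1}^d a_i^2,\quad V^2=\nu^2+\sum_{i=1}^d g_i^2 .$$
If $\nu=0$, the decision is constant and has risk at least $\pi_0$, so we assume $\nu>0$. With $Q$ the standard Gaussian tail, the error probability at $x$ is
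$$\mathsf e(x)=Q\big(\sqrt\kappa\,y(x)f(x)/V(x)\big).\tag{1}$$
The function $V$ is convex on $\mathbb R^p$.

### B. The Degradation Floor and Task Geometry

Let $L^*$ be the infimum of $\mathbb E\,\mathsf e(X)$ over all admissible weights. The wireless generalization error of [1] is $\Delta=\mathbb E L(W')-\mathbb E\hat L(W,S)$, the deployed risk minus the empirical risk on the training set $S$. The deployment channel is independent of the trained weights. For the 0–1 loss, every algorithm and every artificial training channel therefore satisfy
$$\mathbb E\hat L(W,S)+\Delta\ge L^*.\tag{2}$$

We consider labels of the form $y=\mathsf y(\operatorname{sgn}\varphi_1,\dots,\operatorname{sgn}\varphi_m)$.

- A task is *polyhedral* if the $\varphi_j$ are affine and define distinct hyperplanes. *XOR* is the task $y=\operatorname{sgn}(x_1x_2)$ on $[-1,1]^2$.
- It is *smooth* if $y=\operatorname{sgn}\varphi$, where $\varphi\in C^\infty(\mathbb R^p)$ and $\nabla\varphi\neq0$ on $\{\varphi=0\}\cap\mathcal X$.
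- It is a *linear decision list* of length $k$ if, almost everywhere, the label is determined by the first positive member of a list of $k$ affine functions. The last function is the constant $1$.

**Definition 1.** A *lock* is a finite set of interior points $x_1,\dots,x_k$ of $\mathcal X$ with two properties:

1. Near each $x_j$, the two classes are the two sides of a $C^1$ hypersurface.
2. The tangent hyperplane at each $x_j$ meets the interior of $\operatorname{conv}\{x_1,\dots,x_k\}$.

The lock is *curved* if each hypersurface is $C^2$ with definite second fundamental form at $x_j$.

Informally, no piece of a locked boundary can be cut off along its tangent without cutting off another piece. Below, $c,C>0$ depend only on the task unless stated otherwise, and may change from line to line.

## III. Main Results

We first give a converse for all locked tasks, and then treat polyhedral and smooth tasks. The proofs are in Appendices A–F. Put
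$$\Gamma=\min\{d,\ \kappa d,\ \log\rho\}.$$

**Theorem 1.** *Suppose the task has a lock. Whenever $\kappa d\ge1$ and $e\le\rho\le\infty$,*
$$L^*\ge \frac{c}{\sqrt{\kappa d\,\Gamma}} .$$

*Proof sketch.* Grow the convex sublevel sets of $V$ until they come near every lock point. At the point reached last, each neuron either has small slope or crosses the boundary transversally. The transversal neurons seldom switch near a random boundary point. Hence $f$ changes little, relative to $V$, across a thin layer around the boundary, and one side of the layer is often misclassified.

**Remark 1.** At fixed $\kappa$ and fixed power, no network beats the rate $d^{-1/2}$ on a locked task. Risk $O(1/d)$ requires $\log\rho=\Omega(d)$. The converse also holds for cross-entropy, which dominates a multiple of the 0–1 loss.

For polyhedral tasks, locks are the only obstruction to exponential decay.

**Theorem 2.** *Every polyhedral task satisfies exactly one of the following.*

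*(a) It is a linear decision list, of some length $k$. Then, for $\rho=\infty$ and $d\ge k$,*
$$\pi_0\,Q\big(\sqrt{\kappa d}\big)\le L^*\le Q\big(\sqrt{\kappa\lfloor d/k\rfloor}\big).$$

*(b) It has a lock. Then, for $d\ge C$, $\kappa d\ge1$ and $e\le\rho\le\infty$,*
$$\frac{c}{\sqrt{\kappa d\,\Gamma}}\le L^*\le\frac{C}{\sqrt{\kappa d\,\Gamma}}+\frac{C}{\Gamma^2}.$$

*XOR is in case (b). Its upper bound holds without the term $C/\Gamma^2$, and is achieved by a network with zero risk on the perfect channel.*

At fixed $\kappa$ and unlimited power, the only polyhedral rates are thus $e^{-\Theta(d)}$ and $\Theta(1/d)$, in every dimension. Curvature makes the rate depend on the dimension.

**Theorem 3.** *Fix $\kappa>0$, let $\rho=\infty$, and put $\alpha=\max\{2/p,1/2\}$. Every smooth task has $L^*\le Cd^{-\alpha}$. If it has a curved lock, then for all large $d$,*
$$L^*\ge c\,(d\log^{10}d)^{-\alpha}.$$
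*For $p=2$ the logarithm can be omitted. Here the constants may also depend on $\kappa$.*

*Proof sketch.* For the converse, we cross the boundary in a direction that nearly preserves $\sum_i g_i$. The decision can then change reliably only if the contributing neurons are tilted against the level sets of this sum. Curvature confines each such contribution to a small part of the boundary. Counting these parts gives the exponent.

The following corollary relates these results to [1].

**Corollary 1.**

*(i) Consider XOR with the 0–1 loss and parameters as in Theorem 2(b). Among algorithms with zero empirical risk on the perfect channel, the infimum of $\Delta$ is $\Theta((\kappa d\Gamma)^{-1/2})$, almost surely over $S$.*

*(ii) On any task, let the loss dominate the 0–1 loss and be $K$-Lipschitz in $(M,B)$ for the Frobenius norm. Let $\hat\pi$ be the minority fraction of $S$. For every width and every algorithm,*
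$$\mathbb E\hat L(W,S)+K\,\mathbb E\|(M,B)-(\mathbf I,\mathbf 0)\|_F\ \ge\ \hat\pi\min\{1,\sqrt{2/\pi}\,\sigma_m\},$$
*where $\hat L$ is evaluated on the perfect channel.*

**Remark 2.** The left side in (ii) is the risk certificate of [1, Thm. 2] without its sampling term. On XOR, with a fixed channel and unlimited power, it exceeds the achievable risk by a factor $\Omega(d)$. By (2), no valid certificate can go below order $1/d$. This includes [1, Thm. 1] with any artificial channel.

## IV. Channel-Aware Network Construction

Multiplying a score by a positive function leaves its sign unchanged. We use this to let the activations grow exponentially across $\mathcal X$, so that the correct label dominates a short distance from the boundary.

Scale the $\varphi_j$ so that $\sum_j|\varphi_j|\le1$ on $\mathcal X$. Choose a growth rate $\eta\ge1$ and an integer $r\ge1$, and write
$$\tau=\eta\min_j|\varphi_j|,\qquad \Sigma=\eta\sum_j|\varphi_j|.$$
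For $\epsilon\in\{\pm1\}^m$, $j\le m$, and *levels* $q\in\{1,16,16^2,\dots\}$ with $q\le\sqrt{1+\eta}$, define
$$\psi_{\epsilon jq}=\Psi+\eta\sum_i\epsilon_i\varphi_i-\frac{\eta\,\epsilon_j\varphi_j}{2q}.$$
We take $\Psi=0$ for polyhedral tasks and $\Psi=\eta|x|^2$ for smooth tasks.

We will build nonnegative combinations $E_{\epsilon jq}$ of ReLUs such that, on $\mathcal X$,
$$E_{\epsilon jq}\le Ce^{\psi_{\epsilon jq}-q},\qquad E_{\epsilon jq}\ge e^{\psi_{\epsilon jq}-5q}\ \text{ wherever }\tau\le256q^2.\tag{3}$$
The network has $a_0=0$ and
$$f=\sum_{\epsilon,j,q}\mathsf y(\epsilon)E_{\epsilon jq},\tag{4}$$
where $\mathsf y$ is extended arbitrarily to sign patterns that do not occur. Each ReLU at level $q$ is split into $rq^{1/4}$ equal neurons.

Small levels resolve the boundary. Farther away, larger levels take over, with fewer distinct ReLUs and more copies of each. This allocation avoids a logarithmic loss.

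The building block for (3) is
$$\chi_q(t)=\sum_{n\in\mathbb Z}e^{(n-1)q}(t-nq)_+\le2e^{t-q}.\tag{5}$$
The inequality holds because $se^{-s}$ sums to at most $1+1/e$ over any $1$-separated set of positive numbers. The term with $t-nq\in[q,2q)$ is at least $e^{t-3q}$. We call it the *leading term* at $t$. Only finitely many terms will be kept.

## V. Examples

We illustrate the theorems on three tasks.

The positive quadrant in $[-1,1]^2$ is a decision list of length three. XOR has the lock $(\pm\frac12,0),(0,\pm\frac12)$.

For a curved example, label as positive the two balls of radius $\frac12$ centred at $\pm e_1$ in $[-2,2]^p$. This task is smooth, with $\varphi$ the negated product of the two sphere equations. A curved lock is obtained by taking $p+1$ affinely independent points on each sphere, close to $\pm e_1/2$. The label is also the sign of $2|x_1|-|x|^2-\frac34$. Piecewise linear interpolation of each $x_i^2$ therefore gives perfect-channel risk $O(d^{-2})$.

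**Table I.** Least risk at fixed $\kappa$ and large $d$. Power is unlimited except where shown, and $\tilde\Theta$ hides logarithms.

| Task | Perfect channel | Fading channel |
|---|---|---|
| Quadrant | $0$ | $e^{-\Theta(d)}$ |
| XOR | $0$ | $\Theta(d^{-1})$ |
| XOR, $1\le\log\rho\le d$ | $0$ | $\Theta((d\log\rho)^{-1/2})$ |
| Two balls, $p=2$ | $O(d^{-2})$ | $\Theta(d^{-1})$ |
| Two balls, $p=3$ | $O(d^{-2})$ | $\tilde\Theta(d^{-2/3})$ |
| Two balls, $p\ge4$ | $O(d^{-2})$ | $\tilde\Theta(d^{-1/2})$ |

In every row the perfect-channel risk is negligible, so the floor is caused by the channel.

## VI. Conclusion

For two-layer edge inference under independent Gaussian fading, we identified a geometric obstruction that limits every training method and every risk certificate. At unlimited power, it gives a dichotomy for polyhedral tasks and a critical input dimension of four for smooth tasks with a curved lock. Our constructions use knowledge of the task, and we do not show that gradient training finds them. It remains open whether the logarithm in Theorem 3 and the term $\Gamma^{-2}$ in Theorem 2 can be removed.

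## References

[1] Y. He, G. Yu, and J. Zhu, "A PAC-Bayesian analysis of channel-induced degradation in edge inference," arXiv:2601.10915, 2026.

[2] N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever, and R. Salakhutdinov, "Dropout: A simple way to prevent neural networks from overfitting," *J. Mach. Learn. Res.*, vol. 15, 2014.

[3] O. A. Manita, M. A. Peletier, J. W. Portegies, J. Sanders, and A. Senen-Cerda, "Universal approximation in dropout neural networks," arXiv:2012.10351, 2020.

[4] A. Shevchenko and M. Mondelli, "Landscape connectivity and dropout stability of SGD solutions for over-parameterized neural networks," in *Proc. ICML*, 2020.

[5] J.-H. Yao, "Approximation property of dropout neural networks: Sobolev rates and confidence bounds," arXiv:2610.02253, 2026.

[6] R. L. Rivest, "Learning decision lists," *Mach. Learn.*, vol. 2, 1987.

[7] M. Anthony, "Generalization error bounds for threshold decision lists," *J. Mach. Learn. Res.*, vol. 5, 2004.

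[8] A. Chattopadhyay, M. Mahajan, N. Mande, and N. Saurabh, "Lower bounds for linear decision lists," arXiv:1901.05911, 2019.

[9] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[10] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

## Appendix A. Localization at a Lock

**Lemma 1.** *Given a lock, there are constants $r_1>0$ and $\beta_0\ge1$, and orthonormal coordinates $(t,u,s)\in\mathbb R\times\mathbb R^{p-2}\times\mathbb R$ centred at each $x_j$, such that the tangent hyperplane is $\{s=0\}$, $B(x_j,2r_1)\subset\mathcal X$, and the following holds. For every network there are $j$, a number $v\ge\nu$ and an index set $\mathcal I$ such that, on $B(x_j,r_1)$:*

*(a) $V\ge v$.*

*(b) The Lipschitz constants of the $g_i$ with $i\notin\mathcal I$ sum to at most $C\sqrt d\,v$.*

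*(c) For $i\in\mathcal I$, $g_i=\omega_i(\lambda_i)_+$ with $\omega_i>0$ and $\lambda_i$ affine, where $\lambda_i\le C$, $\partial_t\lambda_i=1$, and $\beta_i:=\partial_s\lambda_i\in[-\beta_0,\beta_0]$.*

*Proof.* Choose $z_j\ne x_j$ on the tangent hyperplane at $x_j$, and $r_0>0$, so that every $B(z_j,2r_0)$ lies in the hull of the lock. Point the $t$-axis along $x_j-z_j$. Take $r_1\le r_0/4$ small enough that $B(x_j,2r_1)\subset\mathcal X$.

Let $v=\max_j\min_{B(x_j,r_1)}V$ and fix a maximizing $j$. This gives (a). The closed convex set $\{V\le v\}$ comes within $r_1$ of every lock point, so its $r_1$-neighbourhood contains $B(z_j,2r_0)$. Comparing support functions shows that $V\le v$ on $B(z_j,r_0)$.

Write $g_i=(\hat g_i)_+$ with $\hat g_i$ affine, and put $k_i=|\nabla\hat g_i|$. If $\hat g_i(z_j)\ge-r_0k_i/2$, the average of $g_i$ over $B(z_j,r_0)$ is at least $ck_i$. Since $\sum_i g_i\le\sqrt d\,v$ on that ball, these $k_i$ sum to at most $C\sqrt d\,v$.

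Let $\mathcal I$ consist of the remaining neurons that do not vanish identically on $B(x_j,r_1)$. Then (b) holds. For $i\in\mathcal I$ we have $\hat g_i(z_j)<0$ and
$$\hat g_i(x_j)-\hat g_i(z_j)\ge (r_0/2-r_1)k_i\ge r_0k_i/4>0.$$
Thus $\omega_i:=\partial_t\hat g_i\ge ck_i$, and $\lambda_i=\hat g_i/\omega_i$ satisfies (c). ∎

Choose $r_2>0$, depending only on the task, so that the boundary is a graph $s=\gamma(t,u)$ with $|\nabla\gamma|\le1/(2\beta_0)$ over $[-2r_2,2r_2]^{p-1}$. We also require the region $|s-\gamma|\le r_2$ over this cube to lie in $B(x_j,r_1)$ and to contain no other part of the boundary.

For $0<\delta\le r_2/(2\beta_0)$, define the random point
$$\xi=(t,u,\gamma(t,u)-\varsigma),$$
where $(t,u,\varsigma)$ is uniform on $[-r_2,r_2]^{p-1}\times(0,\delta/4)$. It ranges over a layer of volume $c\delta$ below the boundary.

A *track* is a curve obtained by fixing $u,\varsigma$ and varying $t$. Along a track, every $\lambda_i$ has derivative in $[\frac12,\frac32]$. In particular, $\lambda_i(\xi)$ has density at most $C$.

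Call $i\in\mathcal I$ *active* if $\lambda_i(\xi)>0$, and let $\sum'$ denote a sum over active indices. Put
$$U^2=v^2+\sum_{i\in\mathcal I}g_i^2\le2V^2.$$
Along a track, $U$ is nondecreasing, and for $0<h\le r_2/2$,
$${\sum}'\omega_i^2(\lambda_i+h)^2\le U(t+2h)^2.\tag{6}$$

For $|\beta|\le\beta_0$, let $\xi^\beta=\xi+\delta(-\beta,0,1)$. This point has height at least $\delta/2-\varsigma>\varsigma$ above the graph, and
$$\lambda_i(\xi^\beta)=\lambda_i(\xi)+\delta(\beta_i-\beta).$$
Define $T_\beta=\sum_{i\in\mathcal I}|g_i(\xi^\beta)-g_i(\xi)|$. For $\beta=\beta_0$, none of these neurons increases, so
$$T_{\beta_0}\le{\sum}'\omega_i\min\{\lambda_i,2\beta_0\delta\}.\tag{7}$$

**Lemma 2.** *Suppose $\delta\le(\kappa d)^{-1/2}$ and $T_\beta\le C_1U(\xi)/\sqrt\kappa$. Every point $\xi'$ of the segment $[\xi,\xi^\beta]$ above the graph satisfies $\mathsf e(\xi)+\mathsf e(\xi')\ge c_1$, where $c_1>0$ depends only on $C_1$ and the task.*

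*Proof.* Each $g_i$ is monotone on the segment. By Lemma 1,
$$|f(\xi')-f(\xi)|\le T_\beta+C\delta\sqrt d\,v\le C_2V(\xi)/\sqrt\kappa .$$
If $y(\xi)f(\xi)$ exceeds the right side, then $f(\xi')$ has the wrong sign and $\mathsf e(\xi')\ge\frac12$. Otherwise (1) gives $\mathsf e(\xi)\ge Q(C_2)$. ∎

## Appendix B. Proof of Theorem 1

Suppose that $\delta\le(\kappa d)^{-1/2}$ and that $T_{\beta_0}\le CU/\sqrt\kappa$ with probability at least $\frac12$. The map $\xi\mapsto\xi^{\beta_0}$ is a translation, so integrating Lemma 2 gives risk at least $c\delta$. We verify this condition for two choices of $\delta$.

**First choice.** By (7) and Cauchy–Schwarz,
$$T_{\beta_0}^2\le U^2\,{\sum}'\min\{1,2\beta_0\delta/\lambda_i\}^2 .$$
The sum has mean at most $Cd\delta$. By Markov's inequality, $\delta=c/(\kappa d)$ works.

**Second choice.** Let $\Gamma'=\min\{d,\log\rho\}$ and $h=c/\Gamma'$ with $c$ small. We claim that, with probability at least $\frac34$,
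$${\sum}'\omega_i^2(\lambda_i+h)^2\le CU^2.\tag{8}$$

If $\Gamma'=d$, then with probability at least $1-Cdh\ge\frac34$ no $\lambda_i$ lies in $(0,h)$. This implies (8).

Suppose instead that $\Gamma'=\log\rho$. The convex function $\phi_i^2$ is at most its average over a ball centred at the point, so $\phi_i^2\le CP$ on $B(x_j,r_1)$. Hence $v\le U\le C\sqrt\rho\,v$ there. Telescoping the integral along each track gives
$$\mathbb E\log\frac{U(t+2h)}{U(t)}\le Ch\log\rho\le C.$$
The logarithm is nonnegative, so Markov's inequality and (6) give (8).

Next, $\sum'(\lambda_i+h)^{-2}$ has mean at most $Cd/h$. By (7), (8) and Cauchy–Schwarz, $T_{\beta_0}\le C\delta U\sqrt{d\Gamma'}$ with probability at least $\frac12$. Thus $\delta=c/\sqrt{\kappa d\Gamma'}$ works.

The larger of the two choices is at least $c/\sqrt{\kappa d\Gamma}$. ∎

## Appendix C. The Margin of the Construction

**Lemma 3.** *Assume (3), and put $F=\sum_{\epsilon,j,q}E_{\epsilon jq}$. The network (4) satisfies*
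$$\sum_i g_i^2\le \frac{CF^2}{r(1+\tau)^{1/8}}.$$
*Moreover, there is a constant $\tau_0$ such that $yf\ge F/2$ wherever $\tau\ge\tau_0$.*

*Proof.* Let $\bar\tau=\sqrt{1+\tau}$, and let $q$ be the largest level with $q\le\bar\tau$. Then $\tau\le256q^2$ and $\tau/(2q)\le8\bar\tau$. Applying (3) to the true sign pattern and the index $j$ attaining $\tau$ gives
$$F\ge e^{\Psi+\Sigma-13\bar\tau}.$$

If $\epsilon_i\ne\operatorname{sgn}\varphi_i$, then
$$\psi_{\epsilon jq}\le\Psi+\Sigma-\eta|\varphi_i|.\tag{9}$$
The false patterns therefore contribute at most $Ce^{13\bar\tau-\tau}F$ in total. This proves the second claim.

Every exponent at level $q$ is at most $\Psi+\Sigma-\tau/(2q)$. If $q\le\bar\tau/28$, then $\tau/(2q)\ge14\bar\tau-\frac12$, so these levels together contribute at most $Ce^{-\bar\tau}F$. Consequently,
$$\sum_i g_i^2\le\sum_{\epsilon,j,q}\frac{E_{\epsilon jq}^2}{rq^{1/4}}\le\frac{CF^2}{r}\big(e^{-2\bar\tau}+\bar\tau^{-1/4}\big),$$
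which proves the first claim. ∎

For both polyhedral and smooth tasks, $\Pr(\tau\le t)\le Ct/\eta$. Hence every nonincreasing function $\Phi\ge0$ satisfies
$$\mathbb E\,\Phi(\tau)\le\frac C\eta\int_0^\infty\Phi(t)\,dt.\tag{10}$$

## Appendix D. Proof of Theorem 2

**The dichotomy.** Let $\mathcal R$ be the set of interior points of $\mathcal X$ that lie on exactly one defining hyperplane and at which the label changes. On an open convex subset of $\mathcal X$ disjoint from $\mathcal R$, the label is almost everywhere constant. Indeed, a generic segment avoids all pairwise intersections of the hyperplanes.

Start with $\mathcal K=\operatorname{int}\mathcal X$. Suppose a defining hyperplane meets $\mathcal R\cap\mathcal K$, and one of its open sides contains no point of $\mathcal R\cap\mathcal K$. The label is constant on that part of $\mathcal K$. Append the corresponding rule to a list, and intersect $\mathcal K$ with the other open side. This can happen at most $m$ times.

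If the process ends with $\mathcal R\cap\mathcal K=\emptyset$, we have a decision list. Otherwise, every defining hyperplane meeting $\mathcal R\cap\mathcal K$ has points of this set strictly on both sides. For each such hyperplane, select from $\mathcal R\cap\mathcal K$ one point on each side and $p$ affinely independent points on the hyperplane. All the selected points together form a lock.

The two cases are exclusive by Theorem 1 and the upper bound in (a).

**Case (a).** By symmetry, assume $a_0\le0$. Then $f\le\sum_i g_i\le\sqrt d\,V$, so $\mathsf e\ge Q(\sqrt{\kappa d})$ on the positive class.

For the upper bound, transmit $\lfloor d/k\rfloor$ copies of the positive part of the $j$-th test, multiplied by $A^{k+1-j}$. Use the label of that rule as the receiver weight. As $A\to\infty$, the first positive test dominates, and $yf/V\to\sqrt{\lfloor d/k\rfloor}$ almost everywhere. Dominated convergence gives the bound.

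**Case (b): parameters.** The lower bound is Theorem 1. For the upper bound, note that $m\ge2$. Truncate $\chi_q$ to the terms with $-\eta-2q\le nq\le\eta$, and set $E_{\epsilon jq}=\chi_q(\psi_{\epsilon jq})$. Since $|\psi_{\epsilon jq}|\le\eta$, all leading terms are kept and (3) holds.

Each block has at most $5\eta/q$ terms. The width is therefore at most $d_0\eta r$, where $d_0=6m2^m$. For $d\ge d_0$, choose
$$\eta=\max\{1,\Gamma/d_0\},\qquad r=\lfloor d/(d_0\eta)\rfloor\ge1.$$
Then $\kappa r\ge1/(2d_0)$, $\eta\sqrt{\kappa r}\ge c\sqrt{\kappa d\Gamma}$, and $e^{2\eta}\le e^2\rho$.

Discard neurons that vanish on $\mathcal X$, and rescale the rest so that $\max_{\mathcal X}\phi_i^2=P$ without changing $g_i$. If $\rho=\infty$, use a sufficiently large finite $P$. By (5),
$$\nu^2=\rho^{-1}\sum_i\max_{\mathcal X}g_i^2\le \frac{Ce^{2\eta}}{\rho r}\le \frac Cr.$$
Level $1$ gives $F\ge e^{\Sigma-\tau/2-3}\ge e^{\tau/2-3}$. So the bound of Lemma 3 on $\sum_i g_i^2$ also holds for $V^2$, and
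$$yf/V\ge c\sqrt r\,\tau^{1/16}\qquad\text{for }\tau\ge\tau_0.$$

**Case (b): near the boundary.** For $\tau<\tau_0$, we use $V\le CF/\sqrt r\le Ce^\Sigma/\sqrt r$. Let $\tau_2$ be the second smallest of the numbers $\eta|\varphi_j|$.

Pair the true sign pattern with the pattern obtained by flipping the coordinate attaining $\tau$. This flip lowers every exponent. We keep one of the resulting nonnegative differences and bound all other patterns by (9). Since $\chi_1'(t)\ge e^{t-3}$ almost everywhere on $[-\eta,\eta]$,
$$yf\ge\chi_1(\Sigma-\tfrac\tau2)-\chi_1(\Sigma-\tfrac{3\tau}2)-Ce^{\Sigma-\tau_2}\ge e^\Sigma\big(c\tau-Ce^{-\tau_2}\big).$$
Thus $yf/V\ge c\sqrt r\,\tau$ outside an exceptional set $\{\tau\le C'e^{-\tau_2}\}$.

This set has probability $O(\eta^{-2})$. For a nonparallel pair of hyperplanes, $(\eta\varphi_i,\eta\varphi_j)$ has density $O(\eta^{-2})$, and the region $\{|s|\le C'e^{-|t|}\}$ has finite area. If $\tau$ and $\tau_2$ come from a parallel pair, then $\tau_2\ge c\eta$, which forces $\tau\le C'e^{-c\eta}$.

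By (1) and (10), the risk is at most
$$\frac C{\eta^2}+\frac C\eta\int_0^\infty Q\big(c\sqrt{\kappa r}\min\{t,t^{1/16}\}\big)\,dt\le\frac C{\eta^2}+\frac C{\eta\sqrt{\kappa r}},$$
where we used $\kappa r\ge c$. This proves (b).

**XOR.** Here
$$yf=\sum_{j,q}\big[\chi_q(A+B)-\chi_q(B-A)-\chi_q(A-B)+\chi_q(-A-B)\big],$$
with $A=(1-\frac1{2q})\eta|\varphi_j|$ and $B=\eta|\varphi_{3-j}|$. By convexity, every ReLU contributes a nonnegative amount.

Take $q=1$, the index $j$ attaining $\tau$, and the term $n=\lfloor B-A\rfloor$. It contributes
$$e^{n-1}\tau\ge\tau e^{\Sigma-3\tau/2-2}.$$
Hence no exceptional set is needed. Also $yf>0$ off the axes, so the perfect-channel risk is zero. ∎

## Appendix E. Proof of Theorem 3

### 1) Upper bounds

Since $\rho=\infty$, rescaling makes $\nu$ as small as we wish without changing $f$ or the $g_i$.

**The rate $d^{-1/2}$.** This is the sampling argument of [9]. Multiply $\varphi$ by a smooth cutoff equal to one on $\mathcal X$, and apply Fourier inversion. Taylor's formula with integral remainder writes a cosine of frequency $w$ on $\mathcal X$ as a mixture of bounded ReLUs, with total weight $O(1+|w|^2)$. Hence
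$$\varphi(x)=\mathbb E\big[a(\langle w,x\rangle+b)_+\big]\quad\text{on }\mathcal X$$
for some bounded random triple $(a,w,b)$.

Draw $d$ independent neurons from this law. At each $x$, the received score is a sum of independent sub-Gaussian terms with mean $\mu_m\varphi(x)$. It has the wrong sign with probability at most $e^{-cd\varphi(x)^2}$. Integrating over $x$ shows that some draw has risk $O(d^{-1/2})$.

**The rate $d^{-2/p}$.** Use Section IV with $m=r=1$, and scale $\varphi$ so that also $\|\nabla^2\varphi\|\le1$ on $\mathcal X$. The tangent affine function $\psi^z$ of $\psi=\psi_{\epsilon1q}$ at $z\in\mathcal X$ then satisfies
$$\tfrac12\eta|x-z|^2\le\psi(x)-\psi^z(x)\le\tfrac32\eta|x-z|^2 .$$
As in classical convex approximation [10], we take tangents on a net of square-root spacing.

Let $\delta_q=\sqrt{q/\eta}\le1$, and take a maximal $\delta_q$-separated subset of $\{x\in\mathcal X:\tau\le256q^2\}$. By a volume comparison, its size is at most
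$$C(q^2/\eta+\delta_q)\delta_q^{-p}\le C\sqrt q\,\delta_q^{1-p}.$$
Let $E_{\epsilon1q}=\sum_z\chi_q(\psi^z)$, summed over the net. For each $z$, keep only the $O(1/\delta_q)$ terms that are leading somewhere on $B(z,\delta_q)$.

The net is $\eta^{-1/2}$-separated, so $\sum_z e^{-\eta|x-z|^2/2}\le C$. With (5), this gives the first part of (3). The nearest net point gives the second part.

The width is at most $C\sum_q q^{3/4}(\eta/q)^{p/2}\le C\eta^{p/2}$. Lemma 3 and (10) give risk $O(1/\eta)$. Taking $\eta=cd^{2/p}$ completes the upper bound.

### 2) An area estimate

For $p=2$, the lower bound is Theorem 1. Let $p\ge3$ and $\zeta=\min\{1,(p-2)/2\}$, so that $1+\zeta=1/\alpha$.

Use the setting of Appendix A. Orient the $s$-axis and shrink $r_2$ so that $\nabla^2\gamma\succeq c\mathbf I$ on the cube. Define
$$G=v+\sum_{i\in\mathcal I}g_i,\qquad J(\beta)=G(\xi^\beta)-G(\xi).$$
Then $G$ is convex, $U\le G\le\sqrt{d+1}\,U$, and $J$ is continuous and nonincreasing.

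**Lemma 4.** *For $i\in\mathcal I$, $A,D>0$ and $0<\theta\le1$,*
$$\Pr\{0<\lambda_i(\xi)\le D,\ G(\xi)\le A,\ J(\beta_i)\ge\theta A\}\le CD(\delta/\theta)^\zeta .$$

*Proof.* Fix $\varsigma$ and the value of $\lambda_i(\xi)$. Each $u$ then determines at most one point $\xi$. Let $\mathcal U$ be the set of $u$ for which the event holds. The map $(t,u)\mapsto(\lambda_i,u)$ has Jacobian at least $\frac12$, so it suffices to show that $|\mathcal U|\le C(\delta/\theta)^\zeta$.

The hyperplane on which $\lambda_i$ has the chosen value carries coordinates $(u,s)$. It contains both $\xi=(u,s(u))$ and $\xi^{\beta_i}=(u,s(u)+\delta)$. For $u\in\mathcal U$, take a subgradient $(w,k)$ of the restriction of $G$ at the latter point. Convexity gives $k\ge\theta A/\delta$. Since $G\ge0$ everywhere and $G\le A$ at the points indexed by $\mathcal U$, every $u'\in\mathcal U$ satisfies
$$\langle w/k,u'-u\rangle+s(u')-s(u)\le\delta+A/k\le2\delta/\theta .$$

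Now apply strong convexity of $\gamma$, and eliminate $t'-t$ using the constancy of $\lambda_i$. For some $w'$ depending only on $u$, this gives
$$(1+\beta_i\partial_t\gamma)\big(s(u')-s(u)\big)\ge\langle w',u'-u\rangle+c|u'-u|^2 .$$
The first factor depends only on $u$ and lies in $[\frac12,\frac32]$. Hence there are vectors $w_u$ such that
$$\langle w_u,u'-u\rangle+|u'-u|^2\le\varepsilon:=C\delta/\theta\qquad(u,u'\in\mathcal U).$$

Let $\Phi(u')$ be the supremum of the left side over $u\in\mathcal U$. Then $0\le\Phi\le\varepsilon$ on $\mathcal U$, and $\Phi-|\cdot|^2$ is convex and lower semicontinuous. Let $u_0$ minimize $\Phi$ on the closed convex hull of $\mathcal U$.

Along a ray from $u_0$ in this hull, with radial coordinate $R$, the function $\Phi-R^2$ is convex and at least $\Phi(u_0)-R^2$. It is therefore nondecreasing. So, on each ray, the values of $R^2$ at points of $\mathcal U$ lie in an interval of length $\varepsilon$. Since $R$ is bounded, polar coordinates in $\mathbb R^{p-2}$ give $|\mathcal U|\le2\sqrt\varepsilon$ for $p=3$, and $|\mathcal U|\le C\varepsilon$ for $p\ge4$. ∎

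### 3) The lower bound

Put $\Lambda=\log d$ and $\delta=(d\Lambda^{10})^{-\alpha}$, with $d$ large. Call $\xi$ *good* if $T_\beta\le U/4$ for some $|\beta|\le\beta_0$. Steps 1–3 show that $\xi$ is good with probability at least $\frac12$. Step 4 turns this into a risk bound. All $o(\cdot)$ terms are uniform over networks.

Let $\Omega=\sum'\omega_i$. By (7), $\xi$ is good unless it is *steep*, meaning that $2\beta_0\delta\Omega>U/8$. Discard the event that some $\lambda_i$ lies in $(0,d^{-2})$, which has probability $O(1/d)$. At the remaining steep points,
$$h:=G/\Omega\in[d^{-2},1],\qquad \omega_i\le d^2G\quad\text{for all active }i.$$
For active $i$, set
$$D_i=\lambda_i+h,\qquad \ell_i=\min\{J(\beta_i)_+/\Omega,\ D_i,\ 2\beta_0\delta\},\qquad Y={\sum}'\omega_i\ell_i .$$

**Step 1: outside a further event of probability $o(1)$, steep points satisfy**
$${\sum}'\omega_i^2D_i^2\le C\Lambda^6U^2.\tag{11}$$

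Fix a track and a dyadic $h_0\in[d^{-2}/2,1]$. Consider the points with $h_0\le h<2h_0$. At such a point $t$, for $0\le t-t'\le h_0/3$,
$$G(t')\ge G(t)-\tfrac32\Omega(t)(t-t')\ge G(t)/2.$$

Cut the track into $O(1/h_0)$ intervals of length at most $h_0/3$. In each, take the smallest closed interval $\mathcal J$ containing the points under consideration. On $\mathcal J$, the function $U$ grows by a factor of at most $2\sqrt{d+1}$.

Let $h_1=h_0/\Lambda^3$. Telescoping $\log U$ shows that the points of $\mathcal J$ with $U(t+2h_1)>2U(t)$ have total length at most $Ch_1\Lambda$. This includes the last $2h_1$ of the interval. Summing over the intervals and the $O(\Lambda)$ values of $h_0$ gives probability $O(1/\Lambda)$. At all other points, (6) with $h_1$, together with $h\le2\Lambda^3h_1$, gives (11).

**Step 2: outside a further event of probability $\frac14$, steep points satisfy $Y\le U/32$.**

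Indices with $\omega_i\le G/d^2$ contribute at most $CG/d=o(U)$ to $Y$. So do indices with $\ell_i\le D_i/d$, because $\sum'\omega_iD_i\le2G$. At the steep points not yet discarded, call the other active indices *relevant*. A relevant index satisfies
$$G\in[\omega_id^{-2},\omega_id^2],\qquad D_i\in[d^{-2},C],\qquad \ell_i/D_i\in[1/d,1].$$

For fixed $i$, these possibilities are covered by $O(\Lambda^3)$ dyadic triples $(A,D,\theta)$ with
$$A/2<G\le A,\qquad D/2<D_i\le D,\qquad\theta\le\ell_i/D_i<2\theta.$$
For any triple that occurs, $\theta D\le2\ell_i\le4\beta_0\delta$ and
$$J(\beta_i)\ge\Omega\ell_i\ge\Omega\theta h=\theta G\ge\theta A/2 .$$
By Lemma 4, its contribution to $\mathbb E[(\ell_i/D_i)^2\mathbf 1\{i\text{ relevant}\}]$ is at most
$$C\theta^2D(\delta/\theta)^\zeta\le C\theta D\,\delta^\zeta\le C\delta^{1+\zeta}.$$

By Markov's inequality, outside an event of probability $\frac14$,
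$$\sum_{i\text{ relevant}}(\ell_i/D_i)^2\le Cd\Lambda^3\delta^{1+\zeta}=C\Lambda^{-7}.$$
Cauchy–Schwarz and (11) now give $Y\le CU\Lambda^{-1/2}+o(U)\le U/32$.

**Step 3: a steep point with $Y\le U/32$ is good.**

If $J(-\beta_0)\le U/8$, we are done, because no neuron in $\mathcal I$ decreases in that direction and so $T_{-\beta_0}=J(-\beta_0)$. Otherwise, since $J(\beta_0)\le0$, we can choose $\beta$ with $J(\beta)=U/8$.

For an active $i$ with $\beta_i\le\beta$, all three entries in the definition of $\ell_i$ are at least $U/(8\Omega)$. The weights $\omega_i$ of these indices therefore sum to at most $8\Omega Y/U\le\Omega/4$.

The other active neurons have total weight at least $\Omega/2$, and they remain active at $\xi^{\beta'}$ for every $\beta'\le\beta$. Thus, for $\beta_i\le\beta$,
$$J(\beta_i)\ge\tfrac12\Omega\,\delta(\beta-\beta_i).$$

Only active neurons with $\beta_i\le\beta$ can decrease between $\xi$ and $\xi^\beta$. Each decreases by
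$$\omega_i\min\{\lambda_i,\delta(\beta-\beta_i)\}\le2\omega_i\ell_i.$$
The total change equals the net change plus twice the total decrease. Hence $T_\beta\le U/8+4Y\le U/4$.

**Step 4: good points force errors.**

The direction $\beta$ depends on $\xi$, so we must control the overlap of the paired points. Fix a track. Its *mirror* is the curve with the same $u$ at height $+\varsigma$ above the graph.

For $k\in\mathbb Z$, let $\mathcal G_k$ be the set of good points of the track with $2^k\le U<2^{k+1}$. The good set is closed, so the supremum of each nonempty $\mathcal G_k$ is good. Let $\beta(k)$ be a direction that witnesses this.

For fixed $\beta$, the quantity $T_\beta$ is nondecreasing along the track, because $|(\lambda+a)_+-\lambda_+|$ is nondecreasing in $\lambda$. Therefore $T_{\beta(k)}\le2^{k-1}\le U/2$ throughout $\mathcal G_k$.

Map $\xi\in\mathcal G_k$ to the point $\xi'$ where $[\xi,\xi^{\beta(k)}]$ meets the mirror. This map preserves $t+\beta(k)s$, so it is increasing with $dt'/dt\in[\frac13,3]$. Moreover, $|U(\xi')-U(\xi)|\le T_{\beta(k)}$, so $U(\xi')\in[2^{k-1},2^{k+2})$. Each mirror point is thus used by at most three values of $k$.

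Lemma 2 now gives
$$\int_{\text{track}}\mathsf e\,dt+9\int_{\text{mirror}}\mathsf e\,dt\ge c\sum_k|\mathcal G_k|.$$
Integrating over $u$ and $\varsigma$ shows that the risk is at least $c\delta$. ∎

## Appendix F. Proof of Corollary 1

(i) With zero empirical risk, (2) gives $\Delta\ge L^*$, and Theorem 1 applies. The algorithm that always returns the XOR network of Theorem 2 has zero empirical risk almost surely and attains the same order.

(ii) At $(M,B)=(\mathbf 0,\mathbf 0)$ the decision is constant, so the empirical loss there is at least $\hat\pi$. This point is at distance $\sqrt d$ from $(\mathbf I,\mathbf 0)$. Hence
$$\mathbb E\hat L(W,S)+K\sqrt d\ge\hat\pi.$$
In addition,
$$\mathbb E\|(M,B)-(\mathbf I,\mathbf 0)\|_F\ge d^{-1/2}\sum_i\mathbb E|H_i-1|\ge\sqrt{2/\pi}\,\sigma_m\sqrt d .$$
Combining the two inequalities proves the claim. ∎
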